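# Approximation Algorithms for Stochastic Steiner Trees with a Budget in Every Period

Claude

*Autonomous unpublished manuscript*

We study the rooted *stochastic Steiner tree* problem on an explicitly given scenario tree with $k$ periods. The network must stay connected as it grows, and every node of the scenario tree has a hard budget. We ask by what factor a polynomial-time algorithm must overrun budgets that can in fact be met. If the scenario is revealed all at once after the first period, the answer is $\Theta(\sqrt{k})$ unless P = NP. If it is revealed gradually, we give a deterministic LP rounding algorithm with overrun $36k$, and show that no rounding of the same relaxation can guarantee less than $k$. A variant overruns the first two periods by a constant and the others by $O(k)$. Unless P = NP, no polynomial-time algorithm with constant overrun in the first two periods achieves $o(k)$ in the others.

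*Key words:* stochastic optimization; approximation algorithm; Steiner tree; downside risk; LP rounding; hardness of approximation

*MSC subject classification:* Primary: 90C15; secondary: 90C27, 68W25

## 1. Introduction.

A large network is seldom paid for at once. A utility builds part of its system on the strength of a forecast, learns where its customers are, and finishes the work over several years. Each year has its own appropriation, which often can be neither saved nor borrowed against. A plan with a low average cost is of little use to such a planner if it calls, in some year of some scenario, for far more money than is available.

Gupta, Ravi, and Sinha [9] introduced budgets of this kind for the two-stage stochastic Steiner tree problem. Their planner buys a tree containing the root, observes one of finitely many terminal sets, and completes the tree in a single purchase. Given budgets for the first stage and for each scenario, their algorithm either proves that the budgets cannot be met or meets all of them within a factor of 20.

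In this paper we ask what becomes of this guarantee when there are $k$ budget periods instead of two. Extra periods bring two separate difficulties. Information may arrive gradually, so that the planner must hedge repeatedly. Money also arrives gradually, and an edge that is affordable in one period may be out of reach in the next. The second difficulty is present even in the two-stage model, once the recourse is paid for in installments. It is enough by itself to rule out a constant guarantee, and we determine its exact order of growth.

**1.1. Local guarantees.** A rounding algorithm is *local* if it bounds each purchase by a multiple of the corresponding fractional purchase. Budgets written into the linear program then survive the rounding. The algorithm of [9] is local, and its extension to more stages was left open there. We give such an extension for the Steiner tree problem. Our bounds hold with certainty at every node. Proposition 3.3 shows that this can cost a factor of $k$ more than meeting each budget in expectation over the algorithm's coin tosses.

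## 2. Overview.

**2.1. Problem definitions.** We are given a connected undirected graph $G=(V,E)$ with positive rational edge costs $c$ and a root $r$. We write $c(F)$ for the cost of an edge set, $c(x)=\sum_e c(e)x_e$ for the cost of a vector, and $x(\delta(U))$ for the total value of $x$ on edges with exactly one end in $U$.

The *scenario tree* is listed explicitly and has levels $1,\dots,k$, called *periods*, where $k\ge2$. Its top node is $o$, and the parent of node $u$ is $u^-$. Every leaf $\ell$ is at level $k$ and has a terminal set $S_\ell\subseteq V$. Every node $u$ has a budget $b_u\ge0$. An inflation factor at $u$ can be absorbed into $b_u$, so we omit it.

A *policy* assigns an edge set $E_u$ to each node $u$. Let $H_u$ be the graph formed by $r$ and the edges bought at $u$ and its ancestors. We require that

$$H_u\text{ is connected for every node }u,\qquad S_\ell\subseteq V(H_\ell)\text{ for every leaf }\ell. \tag{1}$$

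For $k=2$, this is the requirement imposed on the budgeted problem in [9, §5]. An algorithm has *overrun* $\alpha$ if, on every instance, it either correctly reports that no policy has $c(E_u)\le b_u$ for all $u$, or returns a policy with $c(E_u)\le\alpha b_u$ for all $u$. We also allow the overrun to depend on the period.

We call this the *multistage problem*. The *installment problem* is the special case in which only $o$ has more than one child, so that the scenario is known from period 2 onward.

**2.2. Overview of results and algorithms.** In §3 we round a monotone flow relaxation of the multistage problem. For any positive weights $\lambda_u$ whose sum along each root-leaf path is at most one, we spend at most $36/\lambda_u$ times the fractional cost at node $u$ (Theorem 3.1). Equal weights give overrun $36k$. Relative to the relaxation, this trade-off between periods is the best possible up to the factor 36 (Proposition 3.3).

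The main obstacle is that a constant loss in each period would compound exponentially. We avoid this with an invariant on *averaged* critical radii, whose geometric constant is the same in every period.

In §4 we obtain overrun $O(\sqrt{k})$ for the installment problem (Theorem 4.1). Here the first-stage network must lie close to each terminal along a path whose individual edges are affordable. We arrange this by rounding in several metrics that penalize long edges.

In §5 we show that, unless P = NP, no polynomial-time algorithm has constant overrun in period 1, overrun $\alpha$ in period 2, and overrun $\beta$ thereafter, when $\alpha\beta<k-2$ (Theorem 5.1). This holds for the installment problem with one terminal per scenario. The table lists the consequences, with lower bounds assuming P ≠ NP.

| Problem | Lower bound | Upper bound |
|---|---|---|
| Installments | $\sqrt{k-2}$ | $O(\sqrt k)$ |
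| Installments or multistage, constant overrun in periods 1 and 2 | $\Omega(k)$ | $O(k)$ |
| Multistage | $\sqrt{k-2}$ | $36k$ |

We do not close the gap in the last row.

**2.3. Related work.** The closest work is [9]. From it we take monotone flows and critical radii, together with the selection of well-separated representatives, which goes back to Ravi and Salman [14]. Dhamdhere et al. [4] studied the related two-stage demand-robust model. Hershkowitz et al. [12] applied the local guarantee of [9] to an objective that lies between the robust and stochastic ones. Swamy [16] studied two-stage budgets that may be exceeded with small probability.

For the *expected* cost of a $k$-stage Steiner tree, Gupta et al. [8] and Hayrapetyan et al. [11] gave $O(k)$-approximations by sampling. These do not bound the spending at individual nodes. For multistage covering problems, Swamy and Shmoys [17] gave a rounding that loses a factor of $k$. Byrka and Srinivasan [3] removed this factor by randomization, with bounds that hold in expectation. Gupta et al. [7] treated a multistage robust model in which nested subsets of prescribed sizes are revealed. Their analysis uses thresholds that change with the stage, as ours does, and the instance in §3.3 has their information structure.

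Ravi and Sinha [15] and Gupta et al. [6] showed that stochastic network design becomes harder when the metric changes between stages. Our metric is fixed, but small budgets have a similar effect by excluding long edges. We know of no earlier approximation or hardness result for stochastic Steiner tree with hard budgets in more than two periods.

## 3. Multistage Steiner tree.

**3.1. Connected policies.** We first bound the cost of the connectivity requirement. An *unrestricted plan* is a family of edge sets $F_u$ such that the edges bought on the path to each leaf $\ell$ join $S_\ell$ to $r$. The conversion in [9, Lemma 3.1] moves cost between stages, and so does not respect budgets. The following one does. Related two-stage structural results appear in [4] and [12].

**Lemma 3.1.** *For every unrestricted plan there is a policy with $c(E_u)\le k\,c(F_u)$ at every node $u$.*

*Proof.* Let $X_u$ be the union of $F_w$ over $u$ and its ancestors. For $u=o$, take $X_{u^-}=\varnothing$ and $H_{u^-}=\{r\}$. An *extension* of a connected graph $H$ is a set $E'$ of edges outside $H$ such that $H\cup E'$ is connected.

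Proceed from the top down. At a node $u$ of level $i$, let $E_u$ be an extension of $H_{u^-}$ that maximizes
$$g_u(E')=c(E'\cap X_u)-\tfrac ik\,c(E'),$$
and choose it inclusionwise maximal among the maximizers. Because $g_u$ is additive, every nonempty extension $E'$ of $H_u$ has $g_u(E')<0$.

This property at the parent gives $c(E_u\cap X_{u^-})\le\frac{i-1}{k}c(E_u)$, which also holds trivially for $i=1$. Hence
$$0\le g_u(E_u)\le c(F_u)-c(E_u)/k.$$

If $H_\ell$ missed a terminal of a leaf $\ell$, some edge of $X_\ell$ would have exactly one end in $V(H_\ell)$. That edge would be a nonempty extension with $g_\ell=0$, a contradiction. □

**Example 3.1.** Some dependence on $k$ is necessary. Let $k=p^2+1$, and let $G$ be a path from $r$ consisting of $p^2$ unit edges followed by one edge of cost $p$. There is one scenario, whose terminal is the far end, and the budgets are $p,1,\dots,1$. An unrestricted plan meets them by buying the long edge first. A policy must either buy the whole path in period 1 or buy the long edge later. In both cases some budget is overrun by a factor of at least $p$.

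**3.2. LP rounding algorithm.** The relaxation has a vector $x^u\in\mathbb R_+^E$ for each node $u$. Let $u_1,\dots,u_i=u$ be the path from $o$ to $u$. Form a network with $i$ copies of $G$, where copy $j$ has capacities $x^{u_j}$. For each vertex $v$ and each $j>1$, add an arc of infinite capacity from $v$ in copy $j$ to $v$ in copy $j-1$.

For $U\subseteq V$, let $\mu_u(U)$ be the smaller of 1 and the maximum flow from $U$ in copy $i$ to $r$ in copy 1. We also set $\mu_{o^-}(U)=1$ if $r\in U$, and $\mu_{o^-}(U)=0$ otherwise. The relaxation is

$$c(x^u)\le b_u\qquad\text{for every node }u, \tag{2}$$
$$\mu_\ell(\{t\})\ge1\qquad\text{for every leaf }\ell\text{ and }t\in S_\ell. \tag{3}$$

With flow variables, this is a linear program of polynomial size. Any policy that meets the budgets gives a feasible solution, because (1) implies that each vertex of $H_u$ is joined to $H_{u^-}$ by a path in $E_u$.

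**Proposition 3.1.** *The function $\mu_u$ is monotone, $\mu_u(V)=1$, and for all $U\subseteq W$,*
$$\mu_u(U)\le\mu_{u^-}(W)+x^u(\delta(W)).$$

*Proof.* By the max-flow min-cut theorem, $\mu_u(U)$ is the smaller of 1 and the minimum of $\sum_j x^{u_j}(\delta(U_j))$ over chains $U\subseteq U_i\subseteq\dots\subseteq U_1\subseteq V\setminus\{r\}$. This gives the first two claims. The inequality is trivial if $\mu_{u^-}(W)=1$. Otherwise, take a minimizing chain for $\mu_{u^-}(W)$, which is empty if $i=1$, and extend it by $U_i=W$. □

*Rounding overview.* We keep a threshold that rises by $\lambda_u$ at node $u$, and we keep the network near every ball whose flow value exceeds the threshold. A ball that needs attention at $u$ was below the old threshold and has reached the new one. It therefore receives at least $\lambda_u$ from $x^u$, and this pays for connecting it.

Since §4 uses this step in other metrics, we present it abstractly. In §§3.2.1–3.2.3 we fix the following data:

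- a metric $d$ on $V$, with closed balls $\mathbf B(v,\rho)$;
- a nonnegative vector $x$ on pairs of vertices, with cost $d(x)=\sum_e d(e)x_e$;
- numbers $C\ge4$, $\theta\ge0$, and $\lambda>0$, with $\theta+\lambda\le1$;
- monotone functions $\mu,\mu':2^V\to[0,1]$, computable in polynomial time, with $\mu'(V)=1$ and

$$\mu'(U)\le\mu(W)+x(\delta(W))\qquad\text{for all }U\subseteq W. \tag{4}$$

**3.2.1. Averaged critical radii.** For $\rho>0$, define
$$A_\mu(v,\rho)=\frac1\rho\int_\rho^{2\rho}\mu(\mathbf B(v,s))\,ds.$$
This is continuous in $\rho$, and by monotonicity

$$\mu(\mathbf B(v,\rho))\le A_\mu(v,\rho)\le\mu(\mathbf B(v,2\rho)). \tag{5}$$

**Definition 3.1.** A nonempty set $R\subseteq V$ is *$(\mu,\theta,C)$-close* if $A_\mu(v,\rho)\le\theta$ whenever $v\in V$ and $0<\rho<d(v,R)/C$.

The set $\{r\}$ is $(\mu_{o^-},0,4)$-close in every metric, since none of the balls in question contains $r$.

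Fix a $(\mu,\theta,C)$-close set $R$, and write $D(v)=d(v,R)$. The *critical radius* of $v$ is
$$\gamma(v)=\inf\{\rho>0:\ A_{\mu'}(v,\rho)\ge\theta+\lambda\}.$$
It is finite because $\mu'(V)=1$. It can be computed in polynomial time because $\rho A_{\mu'}(v,\rho)$ is piecewise linear with $O(|V|)$ pieces.

**3.2.2. Representatives.** Call $v$ *exposed* if $D(v)>C\gamma(v)$. Scan the exposed vertices in nondecreasing order of $\gamma$. Add $v$ to a set $Z$, initially empty, if
$$d(v,z)>2\gamma(v)+2\gamma(z)\qquad\text{for all }z\text{ already in }Z.$$
An exposed vertex $v$ that is rejected lies within $4\gamma(v)$ of $Z$. Therefore

$$d(v,R\cup Z)\le C\gamma(v)\qquad\text{for every }v\in V. \tag{6}$$

For $z\in Z$, let $m(z)=\int_0^{2\gamma(z)}x(\delta(\mathbf B(z,s)))\,ds$, and let $N(z)=\{v:d(z,v)<D(z)/C\}$. Note that $N(z)$ contains $z$ and is disjoint from $R$.

**Proposition 3.2.** *The following hold.*

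(i) $\sum_{z\in Z}m(z)\le d(x)$.

(ii) $\lambda\gamma(z)\le m(z)$ *for each $z\in Z$.*

(iii) *If $z\in Z$ and $\mathbf B(z,2\gamma(z))\subseteq W\subseteq N(z)$, then $x(\delta(W))\ge\lambda$.*

*Proof.* (i) Put $\phi_z(v)=\max\{0,2\gamma(z)-d(z,v)\}$. A pair $ab$ contributes $x_{ab}|\phi_z(a)-\phi_z(b)|$ to $m(z)$. By the separation of $Z$, at most one function $\phi_z$ is positive at any vertex. If at most one is positive on $\{a,b\}$, the total contribution is at most $x_{ab}d(a,b)$. Otherwise $\phi_z(a)>0$ and $\phi_{z'}(b)>0$ for some $z\ne z'$, and the same bound follows from
$$\phi_z(a)+\phi_{z'}(b)<d(z,z')-d(z,a)-d(z',b)\le d(a,b).$$

(ii) We may assume $\gamma(z)>0$. Continuity gives $A_{\mu'}(z,\gamma(z))\ge\theta+\lambda$. Since $z$ is exposed, closeness gives $A_\mu(z,\gamma(z))\le\theta$. Now integrate (4), with $U=W=\mathbf B(z,s)$, over $s\in[\gamma(z),2\gamma(z)]$.

(iii) We have $\mu'(\mathbf B(z,2\gamma(z)))\ge\theta+\lambda$. For $\gamma(z)>0$ this follows from (5). For $\gamma(z)=0$ it holds because all sufficiently small balls about $z$ equal $\{z\}$.

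Since $V$ is finite, $N(z)=\mathbf B(z,\rho)$ for some $0<\rho<D(z)/C$. Closeness and (5) then give $\mu(W)\le\mu(N(z))\le\theta$. The claim follows from (4). □

**3.2.3. Connecting the representatives.** We use the following theorem of Agrawal et al. [1] and Goemans and Williamson [5]. Suppose $y\ge0$ satisfies $y(\delta(U))\ge1$ for every $U\subseteq V\setminus R$ that meets $Z$. Then one can find in polynomial time a forest of cost at most $2d(y)$ that joins every vertex of $Z$ to $R$, each of whose components meets $R$.

Proposition 3.2(iii) only lets flow travel a $1/C$ fraction of the distance from $z$ to $R$. We complete it by adding shortcuts to $R$ at a small rate along the way.

**Lemma 3.2.** *Given a $(\mu,\theta,C)$-close set $R$, we can compute in polynomial time a set $R'\supseteq R$ and a forest joining $R'$ to $R$, each of whose components meets $R$, such that:*

(i) *the forest costs at most $6(C+2)\,d(x)/\lambda$;*

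(ii) *$d(v,R')\le C\gamma(v)$ for all $v$; and*

(iii) *$R'$ is $(\mu',\theta+\lambda,C)$-close and contains every $t$ with $\mu'(\{t\})=1$.*

*Proof.* Take $R'=R\cup Z$. Then (ii) is (6). If $0<\rho<d(v,R')/C$, then $\rho<\gamma(v)$, so $A_{\mu'}(v,\rho)<\theta+\lambda$. If $\mu'(\{t\})=1$, then $\gamma(t)=0$, so $t\in R'$. This proves (iii).

For (i), it suffices to construct a fractional solution of cost at most $3(C+2)d(x)/\lambda$. Call $z\in Z$ *near* if $D(z)\le2C\gamma(z)$, and *far* otherwise.

If $z$ is far, then $\mathbf B(z,2\gamma(z))\subseteq N(z)$. By Proposition 3.2(iii), the capacities $x$ support a flow of value $\lambda$ from this ball to $V\setminus N(z)$. Decompose the flow into simple paths that meet the ball only in their first vertex and $V\setminus N(z)$ only in their last. Prefix each path that does not start at $z$ with the edge from $z$ to its first vertex. Let $w^z$ be the load on these added edges. By Proposition 3.2(ii), $d(w^z)\le2\gamma(z)\lambda\le2m(z)$. Put
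$$y=\frac1\lambda\Bigl(x+\sum_{z\text{ far}}w^z\Bigr).$$
Within the capacities $y$, each far $z$ can send one unit of flow along paths of length at least $D(z)/C$. Every edge of these paths has an end in $N(z)$.

The fractional solution is the sum of $y$ and two further parts.

(a) For each near $z$, place value 1 on a shortest edge from $z$ to $R$. This costs $D(z)\le2Cm(z)/\lambda$.

(b) For each pair $e$ with both ends outside $R$, let $a(e)$ be an end nearest to $R$. Place value $(C+1)y_e\,d(e)/D(a(e))$ on a shortest edge from $a(e)$ to $R$. These *shortcuts* cost at most $(C+1)d(y)$ in total.

To check feasibility, let $U\subseteq V\setminus R$ contain some $z\in Z$. If $z$ is near, then (a) covers the cut.

Suppose $z$ is far, and let $f$ be the amount of its unit flow on paths lying entirely in $U$. The other paths cross the cut, so $y(\delta(U))\ge1-f$. Let $I$ be the set of edges on the paths inside $U$. Then $\sum_{e\in I}y_e\,d(e)\ge fD(z)/C$. Each $e\in I$ has an end in $N(z)$, so $D(a(e))\le(1+1/C)D(z)$. The shortcuts of these edges all cross the cut, and their total value is at least
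$$\frac{C}{D(z)}\sum_{e\in I}y_e\,d(e)\ge f.$$
The cut therefore has value at least 1.

By Proposition 3.2(i), the total cost is at most
$$\frac{C+2}{\lambda}\Bigl(d(x)+2\sum_{z\text{ far}}m(z)\Bigr)+\frac{2C}{\lambda}\sum_{z\text{ near}}m(z)\le\frac{3(C+2)}{\lambda}\,d(x).\qquad\square$$

**3.2.4. The final policy.** Lemma 3.2 returns a close set with the same constant $C$ that it was given, so it can be applied repeatedly.

**Theorem 3.1.** *Let $x$ satisfy (3), and let the numbers $\lambda_u>0$ sum to at most 1 along every root-leaf path of the scenario tree. In deterministic polynomial time, we can compute a policy with*
$$c(E_u)\le\frac{36}{\lambda_u}\,c(x^u)\qquad\text{for every node }u.$$

*Proof.* Let $d$ be the shortest-path metric of $G$, and let $\theta_u$ be the sum of $\lambda_w$ over $u$ and its ancestors. Start with $R_{o^-}=\{r\}$ and $\theta_{o^-}=0$, and proceed from the top down.

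At node $u$, apply Lemma 3.2 to $R_{u^-}$, with $x=x^u$, $\mu=\mu_{u^-}$, $\mu'=\mu_u$, $\theta=\theta_{u^-}$, $\lambda=\lambda_u$, and $C=4$. Proposition 3.1 supplies (4). The resulting set $R_u$ is $(\mu_u,\theta_u,4)$-close, as the children of $u$ require.

Obtain $E_u$ by replacing each edge of the forest with a shortest path in $G$. Its cost is at most $36\,d(x^u)/\lambda_u\le36\,c(x^u)/\lambda_u$. By induction, $H_u$ is connected and contains $R_u$. At a leaf $\ell$, constraint (3) and Lemma 3.2(iii) give $S_\ell\subseteq R_\ell$. □

**Corollary 3.1.** *The multistage problem has a polynomial-time algorithm with overrun $36k$. For $k\ge3$, it also has one with overrun 108 in periods 1 and 2 and $108(k-2)$ thereafter. If an unrestricted plan meets the budgets, then a policy with $c(E_u)\le36k^2b_u$ for all $u$ can be found in polynomial time.*

*Proof.* Solve (2)–(3), and report infeasibility if there is no solution. For the first claim take $\lambda_u=1/k$. For the second take $1/3$ in the first two periods and $1/(3(k-2))$ in the others. For the third, Lemma 3.1 lets us apply the first claim to the budgets $kb_u$. □

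We may also minimize the expected cost over (2)–(3) before rounding. With equal weights, the expected cost of our policy is then at most $36k$ times that of the best policy meeting the budgets.

**3.3. Tightness of the rounding.** The condition on the weights in Theorem 3.1 is forced, up to the constant 36.

**Proposition 3.3.** *Let $\alpha_1,\dots,\alpha_k>0$ satisfy $\sum_i1/\alpha_i>1$. There is an instance on a star with unit costs, with all budgets at least 1, such that:*

(i) *a randomized policy meets every budget in expectation, and so (2)–(3) is feasible; and*

(ii) *no policy has $c(E_u)\le\alpha_ib_u$ for every $i$ and every node $u$ of level $i$.*

*Proof.* Let $\Sigma=\sum_i1/\alpha_i$, $p_i=1/(\alpha_i\Sigma)$, and $\epsilon=1-1/\Sigma$. Choose integers with $n_k\ge\max_i1/p_i$ and $n_i\ge n_{i+1}/\epsilon$ for $i<k$.

The star has center $r$ and $n_1$ outer vertices. Each node $u$ of level $i$ is labeled by a set $Y_u$ of $n_i$ outer vertices and has budget $p_in_i$. For $i<k$, its children correspond to all $n_{i+1}$-subsets of $Y_u$. At a leaf, $S_\ell=Y_\ell$.

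For (i), select period $i$ with probability $p_i$, and in that period buy all the edges to the current set $Y_u$. The average of these policies satisfies (2)–(3).

For (ii), such a policy buys at most $(1-\epsilon)n_i$ edges at a node of level $i$. If no vertex of $Y_u$ is connected on arrival at $u$, then at least $\epsilon n_i$ remain unconnected on departure. For $i<k$, some child is labeled entirely by such vertices. Following these children from $o$, we reach a leaf at which a terminal remains unconnected. □

## 4. Recourse in installments.

**4.1. Preliminaries.** We now assume that the scenario is known after period 1. Scenario $j$ has terminals $S_j$ and budgets $b_{j2},\dots,b_{jk}$. Let
$$q=\lceil\sqrt k\,\rceil\ge2,\qquad L_j=\sum_{i=2}^kb_{ji},\qquad h_j=\max\Bigl\{\frac{L_j}{q},\ \max_ib_{ji}\Bigr\}.$$

Merge the later periods of scenario $j$ into one node $j$ with budget $L_j$. We write (2)–(3) for the resulting two-level tree and add the constraints

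$$x^j_e=0\qquad\text{whenever }c(e)>h_j. \tag{7}$$

This pruning is in the style of Lenstra et al. [13]. A policy that meets the budgets never buys such an edge after period 1 in scenario $j$, so the program is a relaxation. If it is infeasible, we say so. Otherwise, fix a solution $x$, with flow functions $\mu_o$ and $\mu_j$.

Theorem 3.1 alone would give a recourse network of cost $O(L_j)$. That network might contain a single edge of cost about $L_j$, while each period has only about $L_j/k$ to spend. We therefore strengthen the first stage.

**4.2. The first-stage network.** For $s\ge1$ and a path $P$ in $G$, let
$$\|P\|_s=\max\Bigl\{c(P),\ s\max_{e\in P}c(e)\Bigr\}.$$
Let $d_s(v,w)$ be the minimum of $\|P\|_s$ over paths from $v$ to $w$, with $d_s(v,v)=0$. Since $\|\cdot\|_s$ is subadditive under concatenation, $d_s$ is a metric. It can be computed by trying each possible cost of the longest edge. Combining two path criteria in one metric is a familiar device; see, e.g., Haeupler et al. [10] for hop constraints.

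**Lemma 4.1.** *In polynomial time, we can find a connected subgraph $H_o$ of $G$ that contains $r$, costs at most $4608\,q\,c(x^o)$, and has the following property. Let $s\in\{1,2,4,\dots\}$ with $s\le32q$, let $v\in V$, and let $\rho>0$. If the $d_s$-ball of radius $\rho$ about $v$ has $\mu_o$-value at least $1/2$, then $d_s(v,V(H_o))\le4\rho$.*

*Proof.* For each such $s$, apply Lemma 3.2 in the metric $d_s$, with $R=\{r\}$, $x=x^o$, $\mu=\mu_{o^-}$, $\mu'=\mu_o$, $\theta=0$, $\lambda=1/2$, and $C=4$. Since $d_s(x^o)\le s\,c(x^o)$, the resulting tree has $d_s$-cost at most $72s\,c(x^o)$. Replacing its edges by shortest paths of $G$ gives a subgraph of no greater cost.

Let $H_o$ be the union of these subgraphs. The values of $s$ sum to less than $64q$, which gives the cost bound. By (5), the hypothesis on $v$ and $\rho$ implies that the critical radius of $v$ in $d_s$ is at most $\rho$. Lemma 3.2(ii) completes the proof. □

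**4.3. The recourse networks.**

**Lemma 4.2.** *For each scenario $j$, we can find in polynomial time a set $F_j\subseteq E$ such that $H_o\cup F_j$ is connected and contains $S_j$, $c(F_j)\le120L_j$, and every edge of $F_j$ costs at most $8h_j$.*

*Proof.* Write $R=V(H_o)$, $L=L_j$, and $h=h_j$. If $L=0$, then $x^j=0$, and Proposition 3.1 gives $\mu_o(\{t\})=1$ for each $t\in S_j$. Letting $\rho\to0$ in Lemma 4.1 shows that $S_j\subseteq R$, and we take $F_j=\varnothing$. So assume $L>0$.

Form an auxiliary graph on $V$ from the edges of $G$ of cost at most $h$. For each $w\in R$ and $v\ne w$, add a *link* $vw$. Its length is the smaller of $128L$ and the length of a shortest $v$–$w$ path in $G$ using only edges of cost at most $8h$. If there is no such path, its length is $128L$. Let $d$ be the shortest-path metric of the auxiliary graph. By (7), $d(x^j)\le c(x^j)\le L$.

We claim that $R$ is $(\mu_o,1/2,8)$-close in $d$. Suppose instead that $A_{\mu_o}(v,\rho)>1/2$ for some $v$ and some $0<\rho<d(v,R)/8$. By (5), the $d$-ball of radius $2\rho$ about $v$ has $\mu_o$-value greater than $1/2$. This ball misses $R$, so shortest paths from $v$ to its vertices use no links. They are therefore paths of $G$, of length at most $2\rho$, whose edges cost at most $\min\{h,2\rho\}$.

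Let $s$ be the largest power of two not exceeding $\max\{1,2\rho/h\}$. Then
$$s\min\{h,2\rho\}\le2\rho,\qquad s\ge\rho/h,\qquad s\le32q,$$
where the last inequality uses $2\rho<d(v,R)/4\le32L\le32qh$.

By the first inequality, our ball lies inside the $d_s$-ball of radius $2\rho$ about $v$. Lemma 4.1 therefore gives a path $P$ from $v$ to $R$ with $\|P\|_s\le8\rho$. Its length is at most $8\rho$, and its edges cost at most $8\rho/s\le8h$. Hence some link from $v$ to $R$ has length at most $8\rho<d(v,R)$. This contradiction proves the claim.

Now apply Lemma 3.2 in the metric $d$, with $x=x^j$, $\mu=\mu_o$, $\mu'=\mu_j$, $\theta=\lambda=1/2$, and $C=8$. We obtain a forest of cost at most $120L$ that joins $S_j$ to $R$. Expand its edges into shortest paths of the auxiliary graph. No link of length $128L$ can appear. Each link that does appear can thus be replaced by a path of $G$ of the same length, whose edges cost at most $8h$. The resulting edge set is $F_j$. □

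**4.4. The payment schedule.**

**Lemma 4.3.** *The edges of $F_j$ can be assigned to periods $2,\dots,k$ so that the network remains connected and period $i$ spends at most $136\,q\,b_{ji}$.*

*Proof.* Assume $L_j>0$, and call period $i$ *large* if $b_{ji}\ge h_j/(2q)$. We first show that the large periods have total budget at least $L_j/q$.

If $h_j=\max_ib_{ji}$, then a period attaining the maximum is large and has budget $h_j\ge L_j/q$. Otherwise $h_j=L_j/q$, and each period that is not large has budget less than $L_j/(2q^2)\le L_j/(2k)$. The large periods then have total budget at least $L_j/2\ge L_j/q$.

Order the edges of $F_j$ outside $H_o$ so that adding any prefix to $H_o$ gives a connected graph. In each large period $i$, buy edges in this order until the period's spending reaches $120q\,b_{ji}$ or no edges remain. Buy nothing in the other periods. The quotas sum to at least $120L_j\ge c(F_j)$, so every edge is bought. A large period exceeds its quota by at most one edge, which costs at most $8h_j\le16q\,b_{ji}$. □

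**Theorem 4.1.** *The installment problem has a deterministic polynomial-time algorithm with overrun $O(\sqrt k)$. Specifically, the overrun is $4608\lceil\sqrt k\,\rceil$ in period 1 and $136\lceil\sqrt k\,\rceil$ in every later period.*

*Proof.* Buy $H_o$ in period 1. In scenario $j$, buy $F_j$ according to Lemma 4.3. The result is a policy by Lemmas 4.2 and 4.3. The bounds follow from Lemmas 4.1 and 4.3, since $c(x^o)\le b_o$. □

We have made no attempt to optimize the constants.

## 5. Hardness of approximation.

We use the theorem of Bellare et al. [2] that, unless P = NP, minimum set cover has no polynomial-time approximation within any constant factor. In our reduction, each terminal lies behind edges that periods $3,\dots,k$ cannot afford. Period 2 can afford one of them, but cannot afford to travel far to reach it. The first period must therefore solve the covering problem.

**Theorem 5.1.** *Fix $k$ and constants $\eta,\alpha,\beta\ge1$ with $\alpha\beta<k-2$. Unless P = NP, the installment problem with $k$ periods has no polynomial-time algorithm with overrun $\eta$ in period 1, $\alpha$ in period 2, and $\beta$ in the remaining periods. This holds even if every scenario has one terminal and all scenarios have the same budgets.*

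*Proof.* Let $K=k-2$, and fix a rational $p$ with $\beta<p<K/\alpha$. Given a set cover instance and a positive integer $\tau$, build the following graph.

- For each set $Q$, there is a vertex $a_Q$, joined to $r$ by an edge of cost $K$.
- For each element $j$, there is a vertex $t_j$.
- Whenever $j\in Q$, there is a path from $a_Q$ to $t_j$ with new internal vertices. It begins with an edge of cost $p$, called a *gate* of $j$, and continues with $K$ edges of cost 1.

Each element $j$ gives a scenario with $S_j=\{t_j\}$. The budget is $\tau K$ in period 1, $p$ in period 2, and 1 in each of the other $K$ periods.

Suppose there is a cover with at most $\tau$ sets. Buy their edges to $r$ in period 1. In scenario $j$, choose a set of the cover that contains $j$, buy the corresponding gate in period 2, and buy one unit edge in each later period. This policy meets the budgets.

Conversely, take any policy with the stated overruns, and let $H_o$ be its first-period network. Let $\mathcal C$ be the family of sets $Q$ for which $a_Q$ is at distance less than $K$ from $V(H_o)$.

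We claim that $\mathcal C$ is a cover. The gates of $j$ separate $t_j$ from $r$, so the final network in scenario $j$ contains one of them. Since $\beta<p$, this gate was bought by the end of period 2. The network at that time is connected and contains $a_Q$ for some $Q\ni j$. Period 2 spent at most $\alpha p<K$, so $Q\in\mathcal C$.

Next we bound $|\mathcal C|$. Distinct vertices $a_Q$ are at least $2K$ apart, so each vertex of $H_o$ accounts for at most one member of $\mathcal C$. The root accounts for none. Since $H_o$ is connected and every edge costs at least 1,
$$|\mathcal C|\le|V(H_o)|-1\le c(H_o)\le\eta K\tau.$$

Now run the supposed algorithm for every $\tau$ up to the number of sets, and keep the smallest cover obtained. When $\tau$ is the optimal cover size, the algorithm must return a policy. We have thus approximated set cover within the constant $\eta K$. □

**Corollary 5.1.** *Assume P ≠ NP, and let $k\ge4$.*

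(i) *The best overrun achievable in polynomial time for the installment problem is $\Theta(\sqrt k)$. The lower bound is $\sqrt{k-2}$, and it also applies to the multistage problem.*

(ii) *Fix any $\alpha\ge108$. Among polynomial-time algorithms with overrun $\alpha$ in periods 1 and 2, the best overrun in the remaining periods is $\Theta(k)$, for both problems.*

*Proof.* For (i), combine Theorem 4.1 with Theorem 5.1 for $\eta=\alpha=\beta$. For (ii), combine Corollary 3.1 with Theorem 5.1 for $\eta=\alpha$. □

## 6. Future work.

When information arrives gradually and all periods are treated alike, the best polynomial-time overrun lies between $\sqrt{k-2}$ and $36k$, assuming P ≠ NP. By Proposition 3.3, an $o(k)$ guarantee cannot come from rounding (2)–(3), even after unaffordable edges are removed. The price of connectivity has a similar gap, between Example 3.1 and Lemma 3.1. Our hardness proof relies on connectivity, so unrestricted plans may admit much smaller overruns. Finally, we have not treated the routing costs in the single-cable problem of [9], and it would be useful to have local guarantees for them over many periods.
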